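# Clip-and-Cancel: The Error Exponents of Differentially Private Sampling from Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how accurate a differentially private (DP) sampler can be as a function of the unknown distribution $P$ on a fixed finite alphabet. We prove that the achievable error exponents are described exactly by an explicit convex class of plurisubharmonic functions. This class does not depend on the privacy budget. It is the same for pure and approximate DP, and for one synthetic record and $o(n)$ records, where $n$ is the dataset size. Every sampler that either reveals a record or outputs a uniform letter has error at least $(1-p_{\min})^{n+o(n)}$ for almost every $P$, where $p_{\min}$ is the smallest probability. Our sampler, clip-and-cancel, attains $(1-2p_{\min}+o(1))^n$ with no knowledge of $P$, and the factor $2$ is optimal. If a small lower bound $a$ on $p_{\min}$ is known, the optimal exponent is $(\pi^2/2+o(1))a$. If $P$ is known to within distance $r$, it is $2p_{\min}\log(1/r)+O(1)$.

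## I. Introduction

A synthetic record is useful when it can stand in for a fresh draw from the population, and safe when it says little about anyone in the original data. Differential privacy [2] formalizes the second requirement. DP sampling [3] asks for both: given $n$ observations from $P$, privately output a record whose law is close to $P$.

On $k$ letters, with privacy budget $\epsilon\le1$, the worst-case error has order $k/(n\epsilon)$ [3]. That error is caused by distributions with very rare letters. Tasnim, Gilani, Sankar and Kosut [1] therefore proposed data-specific reveal-or-obscure (DS-ROO), which distorts the data less when every letter is well represented. They observed large gains numerically and left the utility analysis open. Behind their algorithm lies a more basic question: *which errors, viewed as functions of $P$, can a private sampler have?*

We answer this question at the exponential scale. Privacy forces a sampler to distort datasets that miss a letter, and DS-ROO pays essentially the probability of seeing such a dataset. This payment can be avoided. Small distortions of both signs on the other datasets can cancel the forced distortion in expectation. The only limit to the cancellation is that the bias is a polynomial in $P$ with controlled growth at complex arguments.

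**Main Contributions.**

- We find the error exponent of DS-ROO and show that no choice of obscuring probability improves it (Theorem 1).
- We characterize the exponents of all DP samplers, by an algorithm and a matching converse (Theorem 2). This is our main result. It gives the exact asymptotic sampling complexity of every convex body of fully supported distributions (Corollary 1).
- We evaluate the characterization with no side information, with a known lower bound on $p_{\min}$, and with a known approximation of $P$ (Theorems 3–5).

**Related Work.** Raskhodnikova *et al.* [3] introduced DP sampling. For Bernoulli distributions with bias in $[1/3,2/3]$, they showed that clipping the empirical mean gives error $\alpha$ from $O(1/\epsilon+\log(1/\alpha))$ observations. Our first step uses their clipping idea. Cheu and Nayak [4] introduced multi-sampling, including the joint accuracy criterion used here. Bi *et al.* [5] found the sharp worst-case constant for large alphabets and small $\epsilon$. Gaussian sampling is studied in [6], and locally minimax sampling under local DP in [7]. Kamath *et al.* [8] used analytic continuation to rule out exactly unbiased pure DP estimators. We know of no earlier converse for the error exponent of private sampling.

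Alternating signs go back to Good and Toulmin [9]. Polynomial approximation and complex analysis are established tools for estimating unseen symbols [10], [11]. Lemma 1 below uses Carleman's quenching functions [12] and is close in spirit to Bergman kernel localization [13]. The extremal function in Theorem 4 is a relative of the Saffman–Taylor finger [14].

## II. Problem Setup

Fix $k\ge2$, and let $\mathcal P$ be the simplex of distributions on $[k]$. Write $p_{\min}=\min_jP(j)$ and
$$\mathcal P_a=\{P:p_{\min}\ge a\},\qquad \partial\mathcal P=\{P:p_{\min}=0\}.$$
"Almost every" refers to Lebesgue measure on $\mathcal P$. A *convex body* is a compact convex subset of $\mathcal P$ of positive measure. The vector of letter counts of a sequence $x$ is $T(x)$. Logarithms are natural.

**Definition 1 (Accuracy).** An $m$-sampler is a randomized map $\mathcal A:[k]^n\to[k]^m$. If $Q_P$ is the law of $\mathcal A(X^n)$ for $X^n\sim P^{\otimes n}$, its error is $\alpha(P)=d_{TV}(Q_P,P^{\otimes m})$. A sequence of samplers with errors $\alpha_n$ has *exponent*
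$$E(P)=\liminf_{n}\,-\tfrac1n\log\alpha_n(P).$$

**Definition 2 (Differential Privacy).** The sampler is $(\epsilon,\delta)$-DP if
$$\Pr\{\mathcal A(x^n)\in Y\}\le e^\epsilon\Pr\{\mathcal A(\tilde x^n)\in Y\}+\delta$$
for all events $Y$ and all $x^n,\tilde x^n$ differing in one entry. It is $\epsilon$-DP if $\delta=0$.

We let $m,\epsilon,\delta$ depend on $n$, and call the regime *admissible* if
$$m=o\big(n\min\{\epsilon,1\}\big),\qquad \epsilon=o(n),\qquad \limsup_n n\delta<1.$$
The setting of [1], with $m=1$, fixed $\epsilon$ and $\delta=0$, is admissible. At $\delta=1/n$, releasing a random record is already private and exact.

Let $\Sigma=\{z\in\mathbb C^k:\|z\|_1=1\}$, and let $\mathcal H_n$ be the space of homogeneous polynomials of degree $n$ on $\mathbb C^k$. For a statistic $h:[k]^n\to\mathbb C$, define
$$\widehat h(z)=\sum_{x^n}h(x^n)\,z_{x_1}\cdots z_{x_n}\in\mathcal H_n .$$
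Then $\widehat h(P)=\mathbb E_P\,h$ and $|\widehat h(z)|\le\|z\|_1^n\max|h|$. Conversely, each $B\in\mathcal H_n$ equals $\widehat h$ for a unique function $h$ of the counts, and
$$\max|h|\le(n+1)^k\max_\Sigma|B|. \tag{1}$$
Indeed, Cauchy's estimate on the torus $|z_j|=T_j/n$ gives $|h(T)|\binom nT\prod_j(T_j/n)^{T_j}\le\max_\Sigma|B|$. The factor multiplying $|h(T)|$ is the probability of a type under its own distribution, which is at least $(n+1)^{-k}$.

## III. The Limit of Reveal-or-Obscure

A *reveal-or-obscure sampler* outputs a uniform letter with probability $q(x^n)$, and a uniformly chosen record otherwise. We allow any function $q:[k]^n\to[0,1]$. In DS-ROO, $q$ is a particular function of the smallest count.

**Theorem 1.** Fix $\epsilon>0$.

(a) Any sequence of $\epsilon$-DP reveal-or-obscure samplers satisfies $\alpha_n(P)\ge e^{-\epsilon}n^{-4}(1-p_{\min})^n$ for almost every $P$ and all $n\ge n_0(P)$.

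(b) DS-ROO satisfies $\alpha_n(P)\le n^{O(1)}(1-p_{\min})^n$, uniformly in $P$.

The proof is in Appendix A. Part (b) is a short consequence of the recursion in [1] and is included for comparison.

A small example shows that other samplers do better. Let $k=2$, let $n$ be odd, and output letter $j$ with probability
$$\frac{T_j+\frac14(-1)^{T_j}}{n}.$$
The two probabilities sum to one. The successive numerators $\frac14,\frac34,\frac94,\frac{11}4,\dots$ have ratios between $1$ and $3$, so the sampler is $(\log3)$-DP. Since $\mathbb E(-1)^{T_j}=(1-2P(j))^n$, its error is exactly $(1-2p_{\min})^n/(4n)$. For $p_{\min}>0$, this is exponentially smaller than the probability that a letter is missing.

## IV. Clip-and-Cancel

A function on $\mathbb C^k$ is *plurisubharmonic* (psh) if it is upper semicontinuous and subharmonic on every complex line, with the value $-\infty$ allowed. Examples are $\log|g|$ for a polynomial $g$, and finite maxima of such functions.

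**Definition 3 (Potential).** A potential is a psh function $u$ on $\mathbb C^k$ such that

1. $u(\zeta z)=u(z)+\log|\zeta|$ for all $\zeta\in\mathbb C$;
2. $u(z)\le\log\|z\|_1$;
3. $u=0$ on $\partial\mathcal P$.

These conditions reflect, in order, that there are $n$ observations, that probabilities are bounded, and that privacy forces bias near $\partial\mathcal P$. DS-ROO corresponds to $u(z)=\max_j\log|\sum_{l\ne j}z_l|$.

The algorithm rests on the next lemma, proved in Appendix G. It says that a polynomial concentrated near $\partial\mathcal P$ can be given the decay of any potential by an exponentially small change.

**Lemma 1.** Let $u$ be a potential and $\theta>0$. Let $\psi:\Sigma\to(-\infty,0]$ be continuous, with $\psi\ge u$ and $\psi(e^{it}z)=\psi(z)$ for real $t$. Then there are $\gamma>0$, a relatively open set $W\subseteq\Sigma$ containing $\{e^{it}P:P\in\partial\mathcal P,\ t\in\mathbb R\}$, and, for all large $n$, a linear map $\Lambda:\mathcal H_n\to\mathcal H_n$ with the following property. If $\max_\Sigma|B|\le1$, then for all $z\in\Sigma$,
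$$|\Lambda B(z)|\le e^{n(\psi(z)+\theta)}, \tag{2}$$
$$|\Lambda B(z)-B(z)|\le(2n+1)^k\Big(e^{-\gamma n}+\sup_{\Sigma\setminus W}|B|\Big). \tag{3}$$

**Algorithm 1:** Clip-and-Cancel

**Input:** Dataset $x^n$, output size $m$, privacy budget $\epsilon\le1$, map $\Lambda$ from Lemma 1

**Output:** Sample $y\in[k]^m$

1. Set $\ell=\lfloor n/2\rfloor$ and $\lambda=9m/(n\epsilon)$.
2. *(Clip.)* Let $A_0(\cdot|x^\ell)$ be the law of $y$ when, for $t=1,\dots,m$, the letter $y_t$ is drawn from the Euclidean projection onto $\mathcal P_\lambda$ of
$$\frac{T(x^\ell)-T(y^{t-1})}{\ell-t+1}.$$
3. Let $A_1(\cdot|x^\ell)$ be the law of $m$ draws from $x^\ell$ without replacement. Set $b_y(x^n)=A_0(y|x^\ell)-A_1(y|x^\ell)$ and $B_y=\widehat{b_y}$.
4. *(Cancel.)* Let $h_y$ be the function of the counts with $\widehat{h_y}=\Lambda B_y-B_y$.
5. **return** $y$ with probability $A_0(y|x^\ell)+\operatorname{Re}h_y(x^n)$.

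**Theorem 2.**

(a) *Achievability.* Let $u$ be a potential, and let $\varphi:\mathcal P\to\mathbb R$ be continuous with $\varphi>u$. There is a constant $C$ such that, for all $\epsilon\in(0,1]$, $m\ge1$ and $n\ge Cm/\epsilon$, Algorithm 1 with a suitable $\Lambda$ is $\epsilon$-DP and satisfies
$$\alpha(P)\le e^{n\varphi(P)}\qquad\text{for all }P\in\mathcal P.$$
If $m=1$, it also satisfies $\alpha(P)\le10k/(n\epsilon)$ for all $P$.

(b) *Converse.* Consider any sequence of $(\epsilon,\delta)$-DP $m$-samplers in an admissible regime, with $n$ ranging over an infinite set. There is a potential $u$ such that $E(P)\le-u(P)$ for almost every $P$.

The last claim of (a) shows that the optimal worst-case order is kept. Appendix B contains the full proof.

*Proof Sketch:* Clipping keeps every output probability above $\lambda^m$ and gives privacy. Its bias is concentrated near $\partial\mathcal P$, even at complex arguments. Lemma 1 replaces this bias with one that has the desired decay, and the change is too small to harm privacy. For the converse, privacy makes the bias at least $e^{-o(n)}$ somewhere within $O(1/n)$ of each boundary point. The regularized upper limit of $\frac1n\log|\text{bias}|$ is then a potential. ∎

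**Corollary 1.** The following hold in every admissible regime.

(a) For each potential $u$, some sequence of private samplers has $E\ge-u$ on $\mathcal P$.

(b) Let $\mathcal K\subseteq\mathcal P$ be relatively open or a convex body, and let $E_0:\mathcal K\to\mathbb R$ be continuous. Some sequence of private samplers has $E\ge E_0$ on $\mathcal K$ if and only if $E_0\le-u$ on $\mathcal K$ for some potential $u$.

(c) For a convex body $\mathcal K$ disjoint from $\partial\mathcal P$,
$$\lim_{n}-\frac1n\log\inf_{\mathcal A}\max_{P\in\mathcal K}\alpha(P)=E^*(\mathcal K):=\sup_{u}\min_{P\in\mathcal K}\big(-u(P)\big),$$
where $\mathcal A$ ranges over private samplers and $u$ over potentials. Moreover, $0<E^*(\mathcal K)<\infty$.

For fixed $m$ and $\epsilon$, the sampling complexity of $\mathcal K$ is therefore
$$n=(1+o(1))\frac{\log(1/\alpha)}{E^*(\mathcal K)}\qquad(\alpha\to0).$$
In particular, the $\log(1/\alpha)$ term in the Bernoulli bound of [3] is necessary.

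### A. Utility of Clip-and-Cancel

We now evaluate these exponents, starting with samplers that know nothing about $P$. The regime is admissible throughout.

**Theorem 3.**

(a) A single sequence of private samplers has $E(P)\ge-\log(1-2p_{\min})$ for every $P$.

(b) If $c>2$ and $r>0$, no sequence has $E(P)\ge c\,p_{\min}$ for all $P$ with $0<p_{\min}<r$.

(c) If $k=2$, any sequence satisfying (a) has equality in (a) for almost every $P$.

A sampler that gives up on very rare letters can do better on the rest.

**Theorem 4.** As $a\to0$, uniformly over $2\le k\le1/(2a)$,
$$E^*(\mathcal P_a)=\Big(\frac{\pi^2}{2}+o(1)\Big)a .$$

With an approximation of $P$, the gain over reveal-or-obscure is unbounded.

**Theorem 5.** Fix $P^*$ with smallest probability $p_*>0$, and let $\mathcal B_r=\{P:d_{TV}(P,P^*)\le r\}$. As $r\to0$,
$$E^*(\mathcal B_r)=2p_*\log(1/r)+O(1).$$

A potential is finite almost everywhere on $\mathcal P$. Theorems 2(b) and 5 thus rule out an instance-optimal sampler. Given any sequence of samplers and almost any $P^*$, another sequence has exponent larger than $E(P^*)$ on a whole neighborhood of $P^*$.

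| Knowledge of $P$ | Best reveal-or-obscure exponent | Clip-and-cancel exponent |
|---|---|---|
| None | $-\log(1-p_{\min})$ | $-\log(1-2p_{\min})$ |
| $p_{\min}\ge a$, with $a\to0$ | $(1+o(1))a$ | $(\pi^2/2+o(1))a$ |
| $P\in\mathcal B_r$, with $r\to0$ | $-\log(1-p_*)+o(1)$ | $2p_*\log(1/r)+O(1)$ |

## V. Conclusion

We have characterized the error exponents of private sampling on a finite alphabet. At this scale, privacy imposes one condition, namely that the exponent vanish on the boundary of the simplex. All other trade-offs between distributions follow from analyticity. Our constant $C$ depends on $k$ and on the target exponent, and we have not bounded it or the running time. Growing alphabets, and the exact exponent when $m/n$ tends to a positive constant, remain open.

## Appendix

We use four standard facts.

**(F1)** If $L\subset\mathbb C^k$ is compact, $u$ is psh on $\mathbb C^k$ and $u(z)>\max_Lu$, then some polynomial $g$ has $|g(z)|>\max_L|g|$ [15, Thm. 4.3.4].

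**(F2)** Let $u_n$ be psh and locally uniformly bounded above, and let $u$ be the upper semicontinuous regularization of $\limsup u_n$. Then $u$ is psh. If $u\le c$ on an open set, then $\limsup_n\max_Lu_n\le c$ for each compact subset $L$ of it (Hartogs' lemma). Also, $u=\limsup u_n$ outside a pluripolar set, and pluripolar sets meet $\mathbb R^k$ in Lebesgue-null sets [16], [17].

**(F3)** If $f$ is subharmonic on $\mathbb C$ and $c<f(0)$, then $\{t\in(0,1):f(t)<c\}$ has finite measure for $dt/t$ [18, Sec. 5.4].

**(F4)** Let $f$ be subharmonic on $\mathbb C$, with $f(t)\le d\log|t|+O(1)$ at infinity and $f\le c$ on a nondegenerate compact interval $I$. Then $f\le c+d\,g_I$, where $g_I$ is the Green function of $\mathbb C\setminus I$ with pole at infinity [18].

### A. Proof of Theorem 1

(a) Let $n\ge k$. A dataset containing letter $j$ produces $j$ with probability at least $1/n$. By privacy, a dataset missing $j$ has $q(x^n)/k\ge e^{-\epsilon}/n$. Put $V=T-(n/k,\dots,n/k)$. Then $P-Q_P=\mathbb E_P[qV]/n$, and
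$$Z(P):=\mathbb E_P\big[q\,\mathbf 1\{V\ne0\}\big]\ge e^{-\epsilon}n^{-1}(1-p_{\min})^n.$$

Write $P(j)\propto e^{s_j}$ with $s\in\mathbb R^k$. Let $\phi_j(s)$ be the mean of $V_j$ under the law on datasets proportional to $q\,\mathbf 1\{V\neq0\}e^{s\cdot T}$. Then
$$\alpha_n(P)\ge \frac{Z(P)}n\max_j|\phi_j(s)|,\qquad \frac{\partial\phi_j}{\partial s_j}=\operatorname{Var}(V_j)\ge0.$$

If $V\neq0$, then $\|V\|_2^2\ge k^{-2}$. Hence, for large $n$, the condition $\max_j|\phi_j|\le n^{-2}$ implies $\partial\phi_j/\partial s_j\ge1/(2k^3)$ for some $j$. On any line in direction $j$, the function $\phi_j$ is monotone, so these two inequalities hold together on a set of length at most $4k^3n^{-2}$.

The set $\{\max_j|\phi_j|\le n^{-2}\}$ therefore has measure $O(n^{-2})$ in each bounded cube. The Borel–Cantelli lemma proves (a).

(b) When the smallest count is $t<n/k$, DS-ROO obscures with probability $q_t$. Here $q_0=1/(1+\frac nk(e^\epsilon-1))$ and
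$$e^\epsilon\big(\tfrac nk-t\big)q_t=\Big[\big(\tfrac nk-t-1\big)q_{t-1}+1-t(e^\epsilon-1)\Big]_+ .$$
At $t=n/k$, revealing and obscuring have the same law.

The numbers $r_t=(n/k-t)q_t$ satisfy $r_0\le1/(e^\epsilon-1)$ and $r_t\le[r_{t-1}+1-t(e^\epsilon-1)]_+$. So they vanish for all $t\ge t_0$, where $t_0$ depends only on $\epsilon$. Thus
$$\alpha_n(P)\le\Pr\{\min_jT_j<t_0\}\le kt_0(2n)^{t_0}(1-p_{\min})^n. \qquad∎$$

### B. Proof of Theorem 2

**Choice of Parameters.** For $z\in\Sigma$, let
$$\psi_N(z)=\max_{z'\in\Sigma}\big[u(z')-N\|z-z'\|_1\big].$$
These functions are continuous, nonpositive and invariant under $z\mapsto e^{it}z$, and they decrease to $u$. By compactness, $\psi_N+2/N<\varphi$ on $\mathcal P$ for some $N$. Apply Lemma 1 with $\psi=\psi_N$ and $\theta=1/N$.

As $\eta\downarrow0$, the compact sets
$$\Big\{z\in\Sigma:\ \min_j|z_j|\le3\eta,\ \ \Big|\sum_jz_j\Big|\ge1-\eta\Big\} \tag{4}$$
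decrease to $\{e^{it}P:P\in\partial\mathcal P\}$. Fix $\eta\in(0,1/(3k))$ for which (4) lies in $W$. If $C$ is large, then $n\ge Cm/\epsilon$ implies $\lambda\le\eta$, $m\le\eta\ell$ and $\ell-m\ge n/3$.

Suppose every count of $x^\ell$ is at least $2\eta\ell$. Then each vector in Step 2 already lies in $\mathcal P_\lambda$, so $b_y=0$. Also, $|b_y|\le1$, and $b_y$ ignores the last $n-\ell$ records. Hence, for $z\in\Sigma$,
$$|B_y(z)|\le\Big|\sum_jz_j\Big|^{n-\ell}\Pr\{\min_jT_j(X^\ell)<2\eta\ell\},$$
where $X^\ell$ is i.i.d. from $(|z_1|,\dots,|z_k|)$.

A point outside $W$ violates one of the conditions in (4). By Hoeffding's inequality,
$$\sup_{\Sigma\setminus W}|B_y|\le\max\{ke^{-2\eta^2\ell},\,(1-\eta)^{n-\ell}\}.$$
By (1) and (3), there is $c>0$, independent of $m$ and $\epsilon$, such that $|h_y|\le e^{-2cn}$ for large $n$. Enlarge $C$ so that this holds, together with
$$\lambda^{-m}\le(n/m)^m\le e^{cn},\qquad e^{-cn}\le1/n\le\epsilon/8,\qquad k^m\le e^{\theta n}.$$
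Since $A_0(y|x^\ell)\ge\lambda^m$, we obtain
$$|h_y(x^n)|\le\tfrac\epsilon8A_0(y|x^\ell). \tag{5}$$
Finally, $\sum_yB_y=0$, so $\sum_yh_y=0$ by linearity. Step 5 therefore defines a probability distribution.

**Privacy Analysis.** Changing one record moves each vector in Step 2 by at most $3\sqrt2/n$ in Euclidean norm. Projection does not increase this distance. Each conditional probability is at least $\lambda$, so it changes by a factor of at most
$$1+\frac{3\sqrt2}{n\lambda}\le e^{\epsilon/(2m)}.$$
Thus $A_0$ is $(\epsilon/2)$-DP. By (5), the likelihood ratios of Algorithm 1 are at most $e^{\epsilon/2}\frac{1+\epsilon/8}{1-\epsilon/8}\le e^\epsilon$.

**Utility Analysis.** Drawing without replacement from i.i.d. data gives exactly $P^{\otimes m}$. Hence
$$Q_P(y)-P^{\otimes m}(y)=B_y(P)+\operatorname{Re}\widehat{h_y}(P)=\operatorname{Re}\Lambda B_y(P).$$
By (2), $\alpha(P)\le k^me^{n(\psi(P)+\theta)}\le e^{n\varphi(P)}$.

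Now let $m=1$. The projection of a distribution $R$ onto $\mathcal P_\lambda$ has entries $\max\{\lambda,R(j)-s\}$ for some $s\ge0$. It is therefore within $k\lambda$ of $R$ in total variation. Hence $\alpha(P)\le k\lambda+ke^{-2cn}\le10k/(n\epsilon)$.

**Converse.** Keeping only the first output preserves privacy and does not increase the error, so assume $m=1$. Let $B_{n,j}\in\mathcal H_n$ be the polynomial associated with the statistic $\Pr\{\mathcal A(x^n)=j\}-T_j/n$, and set
$$u_n(z)=\tfrac1n\log\max_j|B_{n,j}(z)|.$$
Each $u_n$ is psh and satisfies conditions 1 and 2 of Definition 3. Since $B_{n,j}(P)=Q_P(j)-P(j)$, we have $u_n(P)\le\frac1n\log\alpha_n(P)$.

Let $u$ be as in (F2). It inherits conditions 1 and 2. The set where $u\ne\limsup u_n$ is a pluripolar cone, so it is null in $\mathcal P$. Thus $E\le-u$ almost everywhere.

It remains to verify condition 3. Suppose $P_0(j)=0$, let $e_j$ be the point mass at $j$, and put
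$$\beta(t)=B_{n,j}\big((1-t)P_0+te_j\big).$$
Let $f_r$ be the probability of output $j$ when $r$ uniformly chosen records equal $j$ and the others are i.i.d. from $P_0$. Then
$$\beta(t)=\sum_r\binom nrt^r(1-t)^{n-r}f_r-t.$$
So $\beta(0)=f_0$ and $\beta'(0)=n(f_1-f_0)-1$. Privacy gives $f_1\le e^\epsilon f_0+\delta$. Using Markov's inequality for the derivative of a polynomial,
$$1-n\delta\le ne^\epsilon\beta(0)-\beta'(0)\le(ne^\epsilon+2n^3)\max_{0\le t\le1/n}|\beta(t)|.$$

In an admissible regime, this produces points $P_n\to P_0$ with $u_n(P_n)\to0$. If $u(P_0)<0$, then $u$ is at most a negative constant near $P_0$, which contradicts Hartogs' lemma. Hence $u(P_0)=0$. ∎

### C. Proof of Corollary 1

(a) Apply Theorem 2(a) with budget $\min\{\epsilon,1\}$ and $\varphi=\psi_N+1/N$. Let $N\to\infty$ so slowly with $n$ that the condition on $n$ continues to hold.

(b) Sufficiency follows from (a). For necessity, Theorem 2(b) gives a potential with $u\le-E_0$ almost everywhere on $\mathcal K$. Fix $P\in\mathcal K$. By Fubini's theorem in polar coordinates, the inequality holds almost everywhere on some segment in $\mathcal K$ starting at $P$. Applying (F3) on the complex line through that segment gives $u(P)\le-E_0(P)$.

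(c) Suppose $u<-c$ on $\mathcal K$. By compactness, $\psi_N+1/N<-c$ on $\mathcal K$ for some $N$. Theorem 2(a) then shows that the lower limit is at least $E^*(\mathcal K)$.

Conversely, suppose the minimax error is below $e^{-cn}$ along a subsequence. The argument for (b), applied to that subsequence, gives a potential with $u\le-c$ on $\mathcal K$. So the upper limit is at most $E^*(\mathcal K)$.

Positivity follows from the potential in Appendix D(a). For finiteness, fix a line through a point of $\partial\mathcal P$, at parameter $0$, that meets $\mathcal K$ in a nondegenerate interval $I$. If $u\le-c$ on $\mathcal K$, then (F4) gives $0\le-c+g_I(0)$. ∎

### D. Proof of Theorem 3

(a) The function $u(z)=\max_j\log|z_1+\dots+z_k-2z_j|$ is a potential, and $u(P)=\log(1-2p_{\min})$. Apply Corollary 1(a).

For the converses, we associate with a potential $u$ the subharmonic function
$$f(t)=u\Big(t,\tfrac{1-t}{k-1},\dots,\tfrac{1-t}{k-1}\Big),\qquad t\in\mathbb C. \tag{6}$$
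It satisfies $f(0)=0$ and $f(t)\le\log(|t|+|1-t|)\le2|t|$.

(b) Suppose such a sequence exists. After decreasing $r$, Corollary 1(b) gives a potential with $f(t)\le-ct$ on $[0,r]$. Put $\kappa=c/2-1>0$ and $g(t)=f(t)+(c/2+1)\operatorname{Re}t$. Then $g(t)\le-\kappa|t|$ on $[-r,r]$.

The function $\chi(t)=\operatorname{Re}t-\frac2\pi\operatorname{Im}(t\log t)$ is harmonic in the upper half-plane and equals $|t|$ on the real axis. On the upper half-disc of radius $r$, the subharmonic function $g+\kappa\chi$ is bounded above, and it is nonpositive on the diameter. It is therefore at most a constant times the harmonic measure of the semicircle, which is $O(|t|)$.

The same reasoning applies in the lower half-disc, so
$$g(t)\le O(|t|)-\tfrac{2\kappa}\pi|\operatorname{Im}t|\log(1/|t|).$$
The mean of $g$ over a small circle about $0$ is then negative. This contradicts $g(0)=0$.

(c) Let $u$ be the potential from Theorem 2(b), and set $g(t)=f(t)-\log|1-2t|$. As in Appendix C(b), $g\le0$ on $[0,1]\setminus\{\frac12\}$. The same holds on the rest of the real line, where $|t|+|1-t|=|1-2t|$.

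The function $g$ is subharmonic off $\frac12$, grows at most logarithmically at $\frac12$, and has upper limit at most $0$ at infinity. The Phragmén–Lindelöf principle in each half-plane gives $g\le0$. Since $g(0)=0$, the maximum principle gives $g\equiv0$. Thus $E\le-\log(1-2p_{\min})$ almost everywhere. ∎

### E. Proof of Theorem 4

Write $w=x+iy$ and
$$\Omega=\Big\{w:\ |y|<\tfrac\pi2,\ \ x>\tfrac{2y}\pi\operatorname{artanh}\tfrac{2y}\pi\Big\}.$$
The following lemma is proved in Appendix G.

**Lemma 2.** There is a continuous subharmonic function $H\ge-\pi^2/2$ on $\mathbb C$ such that $H=2y^2$ outside $\Omega$, $H<2y^2$ in $\Omega$, $H=-\pi^2/2$ on $[1,\infty)$, and $H$ is harmonic in $\Omega\setminus[1,\infty)$.

Write $a=\sin^2s$ with $0<s<\pi/4$. Under the substitution $t=\sin^2\omega$, we have $|t|+|1-t|=\cosh(2\operatorname{Im}\omega)$.

**Lower Bound.** Let $\rho=2y^2-H\ge0$ and $\kappa=\operatorname{sech}^2(\pi s)$. On the strip $0<\operatorname{Re}\omega<\pi/2$, define
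$$F(\omega)=\log\cosh(2\operatorname{Im}\omega)-\kappa s^2\min\Big\{\rho\big(\tfrac\omega s\big),\ \rho\big(\tfrac{\pi/2-\omega}s\big)\Big\}.$$
The first term has Laplacian $4\operatorname{sech}^2(2\operatorname{Im}\omega)$. The Laplacian of $\rho$ is at most $4$ and vanishes for $|y|>\pi/2$. Hence $F$ is a maximum of two subharmonic functions.

The minimum has compact support, which meets the edges of the strip only at $0$ and $\pi/2$. The map $\sin^2$ takes the strip conformally onto $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. So $f_0(\sin^2\omega)=F(\omega)$ extends by $\log(|t|+|1-t|)$ to a continuous function on $\mathbb C$. This function is subharmonic off $\{0,1\}$, and hence everywhere. It equals $\log(|t|+|1-t|)$ for large $|t|$.

It follows that $\log|\zeta_1+\zeta_2|+f_0(\zeta_1/(\zeta_1+\zeta_2))$ extends to a psh function $v$ on $\mathbb C^2$, with $v\le\log(|\zeta_1|+|\zeta_2|)$ and $v(0,1)=0$. Then
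$$u(z)=\max_jv\Big(z_j,\sum_{l\ne j}z_l\Big)$$
is a potential. Since $f_0=-\kappa s^2\pi^2/2$ on $[a,1-a]$,
$$E^*(\mathcal P_a)\ge\tfrac{\pi^2}2s^2\operatorname{sech}^2(\pi s)=\big(\tfrac{\pi^2}2+o(1)\big)a.$$

**Upper Bound.** Fix $b>1$ and put $c=b^2\pi^2/2$. Suppose a potential is at most $-cs^2$ on $\mathcal P_a$. Since $a\le1/(2k)$, the function (6) is at most $-cs^2$ on $[a,\frac12]$. Thus $g(w)=s^{-2}f(\sin^2(sw))$ is subharmonic, with
$$g(0)=0,\qquad g\le2y^2,\qquad g\le-c\ \text{ on }[1,\tfrac\pi{4s}].$$

Let $H_b(w)=b^2H(1+(w-1)/b)$. It is harmonic on the dilation of $\Omega\setminus[1,\infty)$ by the factor $b$ about $1$. This domain contains $0$, and $H_b(0)<0$.

On this domain, $g-H_b$ is subharmonic and bounded above. It is nonpositive on the boundary except on $[\frac\pi{4s},\infty)$, where it is at most $c$. So $-H_b(0)$ is at most $c$ times the harmonic measure of that ray seen from $0$. This measure tends to zero with $s$. We get a contradiction once $a$ is below a threshold depending only on $b$. ∎

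### F. Proof of Theorem 5

Write $p_*=\sin^2s$ with $0<s\le\pi/4$.

**Lower Bound.** For a unit vector $\xi$, let $\nu_\xi(w)=1-|\langle w,\xi\rangle|^2/\|w\|_2^2$, and let $w_\perp$ be the component of $w$ orthogonal to $\xi$. Put $D_p(\nu)=\min_{p\le\mu\le1}d(\mu\|\nu)$, where $d$ is the binary relative entropy. This vanishes for $\nu\ge p$. The function
$$\log\|w\|_2^2-D_p(\nu_\xi(w))=\max_{p\le\mu\le1}\Big[\mu\log\tfrac{\|w_\perp\|_2^2}{\mu}+(1-\mu)\log\tfrac{|\langle w,\xi\rangle|^2}{1-\mu}\Big]$$
is an upper semicontinuous maximum of psh functions, and so is psh.

Let $\xi$ range over the vectors $(\pm\sqrt{P^*(j)})_j$, taken modulo a global sign. Distinct ones have inner product at most $1-2p_*=\cos2s$ in modulus. For $p<p_*$, the caps $\{\nu_\xi\le p\}$ have angular radius less than $s$, so they are disjoint. Hence
$$v(w)=\log\|w\|_2^2-\sum_\xi D_p(\nu_\xi(w))$$
is psh. By a decreasing limit, this remains true for $p=p_*$, which we now take.

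Since $v$ is invariant under sign changes, $u(w_1^2,\dots,w_k^2)=v(w)$ defines a function $u$. It is psh off the coordinate hyperplanes and $e^u$ is continuous, so it is psh everywhere. If some $w_j=0$, the Cauchy–Schwarz inequality gives $\nu_\xi(w)\ge p_*$ for all $\xi$. Thus $u$ is a potential.

For $P\in\mathcal B_r$ we have $\nu_{\sqrt{P^*}}(\sqrt P)=O(r^2)$. Hence $u(P)\le2p_*\log r+O(1)$.

**Upper Bound.** Suppose a potential $u$ is at most $-c$ on $\mathcal B_r$. Write $P^*=p_*e_j+(1-p_*)P_0$ with $P_0(j)=0$, and let
$$g(\zeta)=u\big((\sin s+\zeta\cos s)^2e_j+(\cos s-\zeta\sin s)^2P_0\big).$$
This function is subharmonic and at most $\log(1+|\zeta|^2)$, with equality at $\zeta=-\tan s$. It is at most $-c+O(1)$ on a real interval about $0$ whose length is a fixed multiple of $r$. By (F4), it is at most $-c+O(1)$ on $|\zeta|=r$.

The function $M(\tau)=\max_{|\zeta|=e^\tau}g$ is convex. It touches $\log(1+e^{2\tau})$ from below at $\tau=\log\tan s$, where the slope is $2\sin^2s=2p_*$. Therefore $M(\log r)\ge2p_*\log r-O(1)$. It follows that $c\le2p_*\log(1/r)+O(1)$. ∎

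### G. Additional Proofs

*Proof of Lemma 1:* Let $S$ be the Euclidean unit sphere of $\mathbb C^k$. For $w\in S$, write $w^2=(w_1^2,\dots,w_k^2)\in\Sigma$. Choose $\tau\in(0,\pi)$ such that $|\psi(w^2)-\psi(w'^2)|\le\theta/4$ whenever $\|w-w'\|_2\le\tau$.

By Runge's theorem, $1/\zeta$ is a uniform limit of polynomials on the arc $\{e^{it}:\tau\le|t|\le\pi\}$. So there is a polynomial $\Phi$ with $\Phi(0)=1$ and $|\Phi|\le e^{-1}$ on that arc. Put
$$M=\max_{|\zeta|=1}\log|\Phi(\zeta)|\ge0,\qquad \gamma=\frac{\theta}{4(1+2M)}.$$

*Step 1: polynomials that follow $\psi$.* On the compact set $L=\{e^{-\gamma-\psi(z)}z:z\in\Sigma\}$, we have $u\le-\gamma$. For $P\in\partial\mathcal P$, (F1) gives a polynomial $g$ with $|g(P)|>1\ge\max_L|g|$.

The set $L$ is invariant under multiplication by $e^{it}$. So each of the $O(N)$ homogeneous components of $g^N$ is bounded by $1$ on $L$. For large $N$, one of them has modulus above $1$ at $P$, and that component is not constant.

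By compactness of $\partial\mathcal P$, and after taking powers, we obtain a finite list $\mathcal F\subset\mathcal H_d$, with $d\ge1$, such that
$$|F(z)|\le e^{d(\gamma+\psi(z))}\qquad(z\in\Sigma,\ F\in\mathcal F),$$
and such that $W=\{z\in\Sigma:\max_{\mathcal F}|F(z)|>1\}$ contains all $e^{it}P$ with $P\in\partial\mathcal P$.

Write $n=sd+r$ with $0\le r<d$. For $\xi\in S$ with $\xi^2\in W$, take the first $F\in\mathcal F$ with $|F(\xi^2)|>1$, and set
$$R_\xi(w)=\big(F(w^2)/F(\xi^2)\big)^s\langle w,\xi\rangle^{2r}.$$
Then $R_\xi\in\mathcal H_{2n}$ and $R_\xi(\xi)=1$. With $C_0=e^{d\max|\psi|}$,
$$|R_\xi(w)|\le C_0e^{n(\gamma+\psi(w^2))}\qquad(w\in S). \tag{7}$$

*Step 2: an approximate reproducing kernel.* Let
$$V_\zeta w=\langle w,\xi\rangle\xi+\zeta\big(w-\langle w,\xi\rangle\xi\big).$$
The map $V_{e^{it}}$ is unitary and moves points of $S$ by at most $|t|$. Let $J=\lceil2\gamma n\rceil$. The mean value property in $\zeta$ gives
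$$\langle w,\xi\rangle^{2n}=R_\xi(V_0w)=\frac1{2\pi}\int_{-\pi}^{\pi}R_\xi(V_{e^{it}}w)\,\Phi(e^{it})^J\,dt .$$
Let $G_\xi\in\mathcal H_{2n}$ be the same integral restricted to $|t|\le\tau$. By (7), the bound $\psi\le0$, and the choices of $\tau$ and $\gamma$, every $w\in S$ satisfies
$$|G_\xi(w)-\langle w,\xi\rangle^{2n}|\le C_0e^{\gamma n-J}\le C_0e^{-\gamma n}, \tag{8}$$
$$|G_\xi(w)|\le C_0e^{MJ}e^{n(\gamma+\psi(w^2)+\theta/4)}\le C_0e^{M}e^{n(\psi(w^2)+\theta/2)}. \tag{9}$$

*Step 3: the map $\Lambda$.* Let $\sigma$ be the uniform probability measure on $S$, and let $D=\binom{2n+k-1}{k-1}\le(2n+1)^{k-1}$. The reproducing formula for $\mathcal H_{2n}$, which follows from the monomial integrals in [19, Sec. 1.4], gives
$$B(w^2)=D\int_SB(\xi^2)\langle w,\xi\rangle^{2n}\,d\sigma(\xi). \tag{10}$$
Average the polynomial
$$D\int_{\{\xi:\,\xi^2\in W\}}B(\xi^2)\,G_\xi(w)\,d\sigma(\xi)$$
over all sign changes of the coordinates of $w$. The result is even in each coordinate. It therefore equals $(\Lambda B)(w^2)$ for a unique $\Lambda B\in\mathcal H_n$, which is linear in $B$.

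For large $n$, (9) gives (2), while (8) and (10) give (3). ∎

*Proof of Lemma 2:* Consider $w(\zeta)=\zeta\cot\zeta$ on the strip $0<\operatorname{Re}\zeta<\pi/2$. It decreases from $1$ to $0$ along $(0,\pi/2)$, and
$$w(it)=t\coth t,\qquad w(\tfrac\pi2+it)=t\tanh t-\tfrac{i\pi}2\tanh t .$$
Also, $w=-i\zeta+o(1)$ as $\operatorname{Im}\zeta\to+\infty$. By the argument principle, $w$ maps the upper half-strip conformally onto the lower half of $\Omega$. By reflection, it maps the strip onto $\Omega\setminus[1,\infty)$.

On this image define
$$H(w)=-\tfrac{\pi^2}2-\pi\operatorname{Re}\big[\zeta\cot^2\zeta-\cot\zeta-\zeta\big],$$
and set $H=2y^2$ outside $\Omega$. The bracket is regular at $0$ and purely imaginary on the imaginary axis. So $H$ extends continuously to $[1,\infty)$ with value $-\pi^2/2$.

The derivative of the bracket is $2w'(\zeta)\cot\zeta$, which gives
$$H_x-iH_y=-2\pi\cot\zeta .$$
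At $\zeta=\frac\pi2+it$, these formulas give $H=\frac{\pi^2}2\tanh^2t=2y^2$, $H_x=0$ and $H_y=4y$. Thus $H$ is $C^1$ across the smooth curve $\partial\Omega$, and it is subharmonic there.

Inside the strip, $\operatorname{Re}\cot\zeta>0$, so $H_x<0$. Integrating along horizontal lines from $\partial\Omega$ gives $H<2y^2$ in $\Omega$.

Finally, $H$ is bounded and harmonic in $\Omega\setminus[1,\infty)$, with boundary values at least $-\pi^2/2$. Hence $H\ge-\pi^2/2$. The points of $[1,\infty)$ are then minima of $H$, so the sub-mean inequality holds there too. ∎
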